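\documentclass[11pt,reqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\Large \bf Wild bootstrap logrank tests for superiority\\ with almost as many weights as observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one-sided tests for two right-censored samples which combine weighted logrank statistics by projection onto a cone of weights. Ditzhaus and Pauly justified their wild bootstrap calibration for a fixed number of weights. We prove that multipliers adapted to the risk sets give an asymptotically exact test for arbitrary closed convex cones whose dimension $m$ grows almost as fast as the sample size $n$. For piecewise polynomial weights $m\log^2m=o(n)$ suffices, and $m=o(n)$ suffices for the cone of all non-negative such weights. The groups may be censored differently. We also prove consistency and determine the local power. The change of multipliers matters: the recommended Rademacher multipliers can fail once $m$ is of order $\sqrt n$, and beyond this order their type-I error can tend to one.
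\end{abstract}

\section{Introduction}

When a trial is planned to show that a treatment prolongs survival, it is rarely known at which stage of follow-up the benefit will appear. A weighted logrank test \citep{Gill,ABGK} is locally optimal for only one pattern of hazard differences. Building on \citet{BN}, \citet{Brendel} therefore combined several weights by projecting onto the cone they generate. \citet{DP} calibrated this statistic by a wild bootstrap. Their main results, Theorems 5 and 6 of that paper, state that the test is asymptotically exact, consistent and locally admissible.

These results treat the number $m$ of weights as fixed. A cone that can eventually approximate any pattern of benefit has to grow with the sample size $n$, and two obstacles then arise.
\begin{enumerate}
\item[1.] Gaussian couplings, on which tests for growing cones are commonly based \citep{FangSeo}, stop at $m\approx\sqrt n$. Even for independent, identically distributed isotropic vectors of length $O(\sqrt m)$, the optimal bound for the coupling error has order $m/\sqrt n$ \citep{Zhai,Bonis}; see \citet{CMU} for martingales.
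\item[2.] For one-sided tests this barrier is real. Skewness of the logrank increments shifts the distribution of the statistic, and at $m\approx\sqrt n$ the shift can be as large as its standard deviation (Section~\ref{sec:steps}).
\end{enumerate}
Other extensions of the logrank test do not meet this problem. \citet{DF} use finitely many weights, and \citet{FR} use the unit ball of a reproducing kernel Hilbert space; both tests are two-sided. The test martingales of \citet{RJ} keep the level at every sample size, but they are different statistics and are calibrated by an inequality. For cones of growing dimension there is a detailed theory for Gaussian observations \citep{GNP,WWG,HSS,Kab}. We know of no result for the one-sided logrank projection with growing $m$.

In this paper we extend the wild bootstrap theorem past the $\sqrt n$ barrier, to nearly linear dimension (Section~\ref{sec:main}). The statistic stays the same and the cone may have any shape. Only the multipliers are changed, so that the group of each event is redrawn from its observed risk set. This way of resampling is not ours. Conditioning on the risk sets was proposed for a single logrank statistic by \citet{HGS}, data-dependent multipliers were studied by \citet{DBP}, and matching skewness in the wild bootstrap goes back to \citet{Liu} and \citet{Mammen}. Our contribution is its validity in a range where the Gaussian approximation is false. We show that the null distribution is a chi-bar-square distribution up to a data-dependent shift, and that the bootstrap reproduces this shift. For piecewise constant weights we compute the shift and the resulting error of the Rademacher bootstrap (Section~\ref{sec:steps}). Section~\ref{sec:setup} introduces the model, and the appendix contains the proofs.

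\section{Two-sample survival set-up}\label{sec:setup}

Group $j=1,2$ consists of $n_j$ subjects with survival times $T_{j,i}\sim F_j$ and censoring times $C_{j,i}\sim G_j$. All these variables are independent and non-negative, and $F_j,G_j$ are continuous. We observe $\min\{T_{j,i},C_{j,i}\}$ and $\one\{T_{j,i}\le C_{j,i}\}$. Put $n=n_1+n_2$ and $A_j=-\log(1-F_j)$. We test
\[
H_=:\{F_1=F_2\}\quad\text{against}\quad K_\ge:\{F_1\ge F_2,\ F_1\neq F_2\}
\]
at a level $\alpha\in(0,1/2)$. Under $H_=$ we write $F_0$ and $A_0$ for the common distribution and cumulative hazard function.

Let $Y_j(t)$ be the number at risk in group $j$ just before $t$, let $Y=Y_1+Y_2$, and let $\widehat F$ be the pooled Kaplan--Meier estimator. For the uncensored event times $t_1<t_2<\cdots$ define
\[
u_k=\widehat F(t_k-),\qquad p_k=\frac{Y_1(t_k)}{Y(t_k)},\qquad Z_k=\one\{\text{event $k$ occurs in group 1}\}.
\]
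With $c_n=(n/(n_1n_2))^{1/2}$, the logrank statistic with weight $w$ and its variance estimator are
\begin{equation}\label{eq:T}
T_n(w)=c_n\sum_k w(u_k)(Z_k-p_k),\qquad \widehat\sigma_n^2(w)=c_n^2\sum_k w(u_k)^2p_k(1-p_k).
\end{equation}
Let $\F_k$ be generated by $t_k$ and the data observed strictly before $t_k$. As both groups have the same hazard under $H_=$,
\begin{equation}\label{eq:mart}
P(Z_k=1\mid\F_k)=p_k .
\end{equation}
For a cone $\K_n$ of weights the projection statistic is
\begin{equation}\label{eq:S}
S_n=\sup_{w\in\K_n}\{2T_n(w)-\widehat\sigma_n^2(w)\}.
\end{equation}
If $\K_n$ is generated by $w_1,\dots,w_m$, this is the statistic of \citet{DP}; see the proof of their Theorem 4. For testing superiority one takes non-negative weights, but our results do not need this restriction.

\section{Asymptotics for Growing Cones of Weights}\label{sec:main}

We impose two conditions on the model.
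\begin{enumerate}
\item[(A1)] $n_1/n\to\kappa\in(0,1)$.
\item[(A2)] For some $t_0>0$, $F_0$ is strictly increasing on $[0,t_0]$ and $F_0(t_0),G_1(t_0),G_2(t_0)<1$.
\end{enumerate}
Write $\bar G_j=1-G_j\circ F_0^{-1}$ and, with $0/0=0$,
\[
g=\kappa\bar G_1+(1-\kappa)\bar G_2,\qquad \rho=\frac{\kappa\bar G_1}{g},\qquad \psi=\frac{g\rho(1-\rho)}{\kappa(1-\kappa)},\qquad \sigma^2(w)=\int_0^1w^2\psi\dd u .
\]
The functions $g$, $\rho$, $1-\rho$ and $\psi$ are continuous and positive on $[0,F_0(t_0)]$.

\subsection{Combining many weighted logrank statistics}

Let $\K_n\ne\{0\}$ be any closed convex cone in an $m_n$-dimensional space $\V_n$ of functions on $[0,1]$. The weights may become increasingly flexible on any part of follow-up in which a positive fraction of both groups is at risk.
\begin{enumerate}
\item[(A3)] There are fixed $a\in(0,F_0(t_0))$ and $\nu\in\mathbb N$, and numbers $B_n\ge1$, such that every $w\in\V_n$ is a polynomial of degree at most $\nu$ on $[a,1]$ and satisfies
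\[
\sum_{i=1}^{l}\{w(x_i)-w(x_{i-1})\}^2\le B_n\int_0^1w^2\dd u\qquad(l\in\mathbb N;\ 0\le x_0<\dots<x_l<a).
\]
\end{enumerate}
Let $\W$ be Gaussian white noise on $[0,1]$ with intensity $\psi$, so that $\int w\dd\W\sim N(0,\sigma^2(w))$. The Gaussian counterpart of $S_n$ and its mean are
\[
\bar S_n=\sup_{w\in\K_n}\Bigl\{2\int w\dd\W-\sigma^2(w)\Bigr\},\qquad d_n=E(\bar S_n)\in[1/2,m_n].
\]
The law of $\bar S_n$ is a chi-bar-square law, that is, a mixture of $\chi^2_0,\dots,\chi^2_{m_n}$ \citep{Shapiro,MT}. Its variance lies between $2d_n$ and $4d_n$. We denote its $(1-\alpha)$-quantile by $\bar q_n$. Our growth condition is
\begin{enumerate}
\item[(A4)] $B_n\log^2(em_n/d_n)=o(n)$.
\end{enumerate}

For the main example, split $[0,a)$ into $m$ equal intervals. Let $\V_n$ consist of all functions that are polynomials of degree at most $\nu$ on each of these intervals and on $[a,1]$. The sum in (A3) is at most a constant times the sum of the $m$ local suprema of $w^2$, so $B_n$ and $m_n$ are of order $m$. Hence \emph{every} closed convex cone in $\V_n$ is covered if $m\log^2m=o(n)$. This includes cones of monotone or convex splines. If $\K_n$ contains the indicators of the $m$ intervals, then $d_n\ge m/2$ and (A4) reduces to
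\[
m=o(n).
\]
This applies to the cone of all non-negative members of $\V_n$, which for $\nu\ge4$ contains the default weights $1$, $(1-x)^4$ and $x^4$ of \citet{DP}.

Let $M_n$ be the mean that $S_n$ would have if the $(u_k,p_k)$ were constants and the $Z_k$ were independent Bernoulli$(p_k)$ variables. It is a function of the data, and it accounts for the whole deviation of $S_n$ from its Gaussian counterpart.

\begin{theorem}[Expansion under the null]\label{th:exp}
Suppose that $H_=$ and (A1)--(A4) hold. On an enlarged probability space there is, for each $n$, a version of $\W$ such that
\[
S_n-M_n=\bar S_n-d_n+o_P(d_n^{1/2}).
\]
\end{theorem}

The ratio $(M_n-d_n)/d_n^{1/2}$ may diverge, as we shall see in Section~\ref{sec:steps}. Critical values must therefore take $M_n$ into account.

\subsection{Wild bootstrap with risk-set multipliers}

Given the data, draw independent $Z_k^*\sim\text{Bernoulli}(p_k)$. Define $T_n^*(w)$ and $S_n^*$ by substituting $Z_k^*$ for $Z_k$ in \eqref{eq:T} and \eqref{eq:S}, leaving $u_k$ and $p_k$ unchanged. Equivalently, $c_nw(u_k)\{p_k(1-p_k)\}^{1/2}$ is multiplied by a standardized Bernoulli$(p_k)$ variable. The conditional mean of $S_n^*$ is $M_n$. Let $q_n^*$ be its conditional $(1-\alpha)$-quantile and put
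\[
\phi^*_{n,\alpha}=\one\{S_n>q_n^*\}.
\]
Our main result is the following.

\begin{theorem}[Wild bootstrap under the null]\label{th:boot}
Suppose that $H_=$ and (A1)--(A4) hold. Then the Wasserstein-$1$ distance between the conditional law of $(S_n^*-M_n)/d_n^{1/2}$ and the law of $(\bar S_n-d_n)/d_n^{1/2}$ tends to zero in probability, and
\[
E(\phi^*_{n,\alpha})\to\alpha .
\]
\end{theorem}

In (A4), $o(n)$ cannot be replaced by $O(n)$. For the single weight $\one_{[0,1/n)}$ we have $B_n=n$, and only the first event enters the statistic. If $\kappa>\alpha$, the rejection probability then tends to zero.

To describe the power, fix a continuous $w_0:[0,1]\to\R$. We use the local alternatives of \citet{DP},
\begin{equation}\label{eq:local}
\mathrm dA_{j,n}=\{1+c_{j,n}w_0(F_0)\}\dd A_0,\qquad c_{j,n}=\frac{(-1)^{j+1}}{n_jc_n}.
\end{equation}
Let $\bar S_n(w_0)$ be defined as $\bar S_n$, with $\mathrm d\W+w_0\psi\dd u$ in place of $\mathrm d\W$.

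\begin{theorem}[Wild bootstrap under fixed and local alternatives]\label{th:alt}
(a) Under any sequence of alternatives, $E(\phi^*_{n,\alpha})\to1$ whenever there are $w_n\in\K_n$ with $m_n^{-1/2}T_n(w_n)/\widehat\sigma_n(w_n)\to\infty$ in probability.\\
(b) Under (A1)--(A4) and \eqref{eq:local}, $E(\phi^*_{n,\alpha})=P(\bar S_n(w_0)>\bar q_n)+o(1)$.
\end{theorem}

Under a fixed alternative, a standardized logrank statistic with positive drift grows like $\sqrt n$. So (a) applies as soon as $m_n=o(n)$ and the cones contain one fixed weight with positive drift. By (b), the shift costs no local power: the test performs like the likelihood ratio test for the cone $\K_n$ in the Gaussian model with known $\psi$.

The new multipliers also work in the original setting of \citet{DP}, where the weights are fixed, continuous, of bounded variation and linearly independent near zero, and (A2) and (A3) are not assumed. Given the data, $(T_n^*(w_i))_{i\le m}$ is a sum of independent centered terms of size $O(n^{-1/2})$. Its covariance matrix is the one used in $S_n$, which has a non-singular limit by their Theorem 1. Lindeberg's theorem thus gives their Theorem 5 for $S_n^*$. Hence the two bootstrap tests are asymptotically equivalent under the null and under contiguous alternatives, and $\phi^*_{n,\alpha}$ inherits their admissibility result.

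\section{Piecewise Constant Weights}\label{sec:steps}

In this section $\K_n$ is generated by the indicators of $m=m_n$ equal subintervals of $[0,a)$, where $m\to\infty$ and $m=o(n)$. Then $S_n$ is the sum of the squared positive parts of $m$ standardized local logrank statistics. We write $\Phi$ and $z_{1-\alpha}$ for the standard normal distribution function and its $(1-\alpha)$-quantile.

\subsection{Type-I error}

\citet{DP} recommend multiplying the terms $Z_k-p_k$ in \eqref{eq:T} by independent random signs. Let $\phi^G_{n,\alpha}$ be the resulting test, and put
\[
\beta=\frac{2}{3\{10\pi a^3\kappa(1-\kappa)\}^{1/2}}\int_0^a\frac{1-2\rho}{\psi^{1/2}}\dd u .
\]

\begin{theorem}[Comparison of the multipliers]\label{th:rad}
Suppose that $H_=$, (A1) and (A2) hold, that $\beta\ne0$, and that $m/\sqrt n\to\mu\in[0,\infty]$. Then
\[
E(\phi^*_{n,\alpha})\to\alpha,\qquad\text{whereas}\qquad E(\phi^G_{n,\alpha})\to\Phi(\mu\beta-z_{1-\alpha}).
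\]
The second limit is also the limit of $P(S_n>\bar q_n)$.
\end{theorem}

For instance, $\beta>0$ if $G_1=G_2$ and the treatment group is the larger one, $\kappa<1/2$. The Rademacher bootstrap is then asymptotically exact if and only if $m=o(\sqrt n)$, and its type-I error tends to one if $m/\sqrt n\to\infty$. The jumps of the weights are not the cause. For given $n$ the estimator $\widehat F$ has finitely many possible values, so continuous weights can produce the same statistics.

\subsection{Power behavior}

The growing cone detects every benefit that occurs in the part of follow-up it covers. It also retains power at the parametric rate, however fast $m=o(n)$ grows.

\begin{theorem}[Consistency and local power]\label{th:steppower}
Assume (A1).\\
(a) The test $\phi^*_{n,\alpha}$ is consistent for every fixed alternative with $F_1(t)>F_2(t)$ at some $t$ such that $F_1(t),G_1(t),G_2(t)<1$ and the limit in probability of $\widehat F(t)$ is at most $a$.\\
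(b) Under (A2) and \eqref{eq:local},
\[
E(\phi^*_{n,\alpha})\to\Phi\Bigl(\Bigl(\frac{8}{5\pi a}\Bigr)^{1/2}\int_0^aw_0\psi^{1/2}\dd u-z_{1-\alpha}\Bigr).
\]
\end{theorem}

\section{Discussion and Outlook}

The one-sided projection test can be calibrated with almost as many weights as observations, provided that the multipliers follow the composition of the risk sets. The reason is that the fluctuations of a projection onto a convex cone are much less sensitive to non-normality than its mean, and the risk-set bootstrap reproduces the mean.

Our results are asymptotic, and we have not studied small samples. We claim admissibility only for fixed cones. We do not know whether the logarithm in (A4) is needed when $d_n$ is much smaller than $m_n$. It also remains open how flexible the weights may be at the very end of follow-up, where the risk sets run out and (A3) keeps their degree fixed.

\appendix

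\section{The Proofs}

We drop the index $n$ from $m_n,d_n,B_n$ and put $\Lambda=\log(em/d)\ge1$. Positive constants $c,C$ do not depend on $n$, and $\|\cdot\|$ is the operator norm. We first treat deterministic $u_k$ (Lemmas~\ref{lem:stab}--\ref{lem:pred}) and then pass to the survival model by a change of measure.

\subsection{Preliminaries}

By (A2) and the equivalence of norms on polynomials of degree at most $\nu$, the forms $\sigma^2(w)$ and $\int_0^1w^2$ are comparable on $\V_n$, uniformly in $n$. Let $v=(v_1,\dots,v_m)^T$ be a $\sigma$-orthonormal basis of $\V_n$, and identify $\K_n$ with a cone $K\subset\R^m$. Condition (A3) gives $\sup w^2\le CB\sigma^2(w)$. Therefore
\[
\sup_u|v(u)|^2\le CB,\qquad 1/2\le d\le m=\int_0^1|v|^2\psi\dd u\le CB .
\]
For a symmetric matrix $\Sigma\ge I/2$ let $f_\Sigma(x)=\max_{y\in K}\{2\langle y,x\rangle-y^T\Sigma y\}$, and put $R=f_I^{1/2}$. Then $\bar S_n=R(W)^2$ with $W=\int v\dd\W\sim N(0,I)$. The maximizer $y=y_\Sigma(x)$ is the projection of $\Sigma^{-1}x$ onto $K$ in the inner product given by $\Sigma$. The standard properties of projections yield
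\begin{gather}
f_\Sigma(x)=\langle y,x\rangle\le2R(x)^2,\qquad |y|\le2R(x),\qquad \langle x-\Sigma y,z-y\rangle\le0\quad(z\in K),\label{eq:f1}\\
0\le f_\Sigma(x')-f_\Sigma(x)-2\langle y,x'-x\rangle\le2|x'-x|^2,\label{eq:f2}\\
f_\Sigma(x)^{1/2}=\max\{\langle z,x\rangle:z\in K,\ z^T\Sigma z\le1\}.\label{eq:f3}
\end{gather}
By \eqref{eq:f3}, $f_\Sigma^{1/2}$ is convex, positively homogeneous and $\sqrt2$-Lipschitz. A perturbation of $\Sigma$ of norm $\varepsilon\to0$ changes it by a factor $1+O(\varepsilon)$.

We use the following elementary facts about the convex order.
\begin{itemize}
\item A centered variable with values in an interval is dominated by the centered variable supported on its endpoints.
\item A centered variable is dominated by its symmetrization.
\item Symmetric variables are ordered if their absolute values are stochastically ordered.
\item A random sign is dominated by $(\pi/2)^{1/2}\zeta$, where $\zeta\sim N(0,1)$.
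\end{itemize}
In particular, let $X=\sum a_kx_k$ with independent centered $|x_k|\le1$ and put $V=\sum a_ka_k^T$, or let $X\sim N(0,V)$. In both cases $X$ is dominated by $N(0,\pi V/2)$, and Jensen's inequality gives
\begin{equation}\label{eq:dom}
E\,R(X)^2\le2\|V\|d,\qquad E\exp\{|X|^2/(7\operatorname{tr}V)\}\le2 .
\end{equation}

\subsection{Three lemmas}

The first lemma compares two projections up to an additive constant. It does not require $|T-W|$ to be small.

\begin{lemma}\label{lem:stab}
For each $n$ let $(\xi_j,\omega_j)$ be finitely many independent pairs of centered vectors in $\R^m$, with sums $T=\sum\xi_j$ and $W=\sum\omega_j\sim N(0,I)$. Let $\Sigma$ be deterministic and symmetric. Assume
\begin{enumerate}
\item[(i)] $\|\Sigma-I\|+\|\cov(T-W)\|\to0$;
\item[(ii)] $E\,R(T-W)^2+E\,R(W-T)^2=o(d)$;
\item[(iii)] $\sum_jE\bigl(|\xi_j|^4\one\{|\xi_j|>\eta\}+|\omega_j|^4\one\{|\omega_j|>\eta\}\bigr)=o(d)$ for every $\eta>0$.
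\end{enumerate}
Then $Ef_\Sigma(T)=O(d)$ and $\var\{f_\Sigma(T)-f_I(W)\}=o(d)$.
\end{lemma}

\begin{proof}
Put $y=y_\Sigma(T)$ and $z=y_I(W)$. By \eqref{eq:f1}, (ii) and the subadditivity of $R$, the means of $f_\Sigma(T)$, $|y|^2$ and $|z|^2$ are $O(d)$. Adding the variational inequalities in \eqref{eq:f1} for $y$ and $z$ gives
\begin{align*}
|y-z|^2&\le\langle T-W+(I-\Sigma)y,\,y-z\rangle\\
&\le|y|R(T-W)+|z|R(W-T)+\|\Sigma-I\|\,|y|(|y|+|z|).
\end{align*}
Hence $E|y-z|^2=o(d)$.

Let $(\xi_j',\omega_j')$ be independent copies with sums $T',W'$. Define $\Delta_j$ by
\[
f_\Sigma(T-\xi_j+\xi_j')=f_\Sigma(T)+2\langle y,\xi_j'-\xi_j\rangle+\Delta_j,
\]
and define $\widetilde\Delta_j$ in the same way from $f_I$, $W$ and $z$. By the Efron--Stein inequality, the variance in question is at most the sum over $j$ of the expected conditional variances of $f_\Sigma(T-\xi_j+\xi_j')-f_I(W-\omega_j+\omega_j')$, given all unprimed variables. This sum is at most
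\[
12E\bigl(\langle y,T'\rangle-\langle z,W'\rangle\bigr)^2+3\sum_jE(\Delta_j^2+\widetilde\Delta_j^2).
\]
The first expectation is bounded by $2\|\cov(T-W)\|E|y|^2+2E|y-z|^2=o(d)$.

Taking expectations in the definition of $\Delta_j$ and summing over $j$ gives the identity
\[
\sum_jE\Delta_j=2E\langle y,T\rangle=2Ef_\Sigma(T)=O(d).
\]
Also $0\le\Delta_j\le8\max(|\xi_j|,|\xi_j'|)^2$ by \eqref{eq:f2}. Consequently
\[
\sum_jE\Delta_j^2\le8\eta^2\sum_jE\Delta_j+128\sum_jE\bigl(|\xi_j|^4\one\{|\xi_j|>\eta\}\bigr)\le C\eta^2d+o(d).
\]
The same bound holds for $\widetilde\Delta_j$, and $\eta$ is arbitrary.
\end{proof}

A \emph{design} consists of numbers $0=u_1<\dots<u_D<a\le u_{D+1}$ and probabilities $r=(r_1,\dots,r_D)$. A sequence of designs is \emph{regular} if
\begin{equation}\label{eq:reg}
\max_{k\le D}\bigl\{|n\,g(u_k)(u_{k+1}-u_k)-1|+|r_k-\rho(u_k)|\bigr\}\to0 .
\end{equation}
A limit that holds along every regular sequence holds uniformly over the designs for which this maximum is below a given null sequence. We may therefore apply such limits to random designs that satisfy \eqref{eq:reg} in probability.

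Put $\Gamma=\int_a^1v\dd\W$. On $[a,1]$ the vector $v(u)$ is a linear image of $(1,u,\dots,u^\nu)$ under a map of bounded norm, so $E|\Gamma|^2\le C$. Fix deterministic symmetric matrices $\Sigma''$ with $\|\Sigma''-\int_a^1vv^T\psi\dd u\|\to0$, and define
\[
T(x)=c_n\sum_{k\le D}v(u_k)x_k+\Gamma,\qquad \Sigma(r)=c_n^2\sum_{k\le D}r_k(1-r_k)v(u_k)v(u_k)^T+\Sigma''.
\]
Let $U_1,\dots,U_D$ be independent uniform variables, independent of $\W$ on $[a,1]$. With $x_k=\one\{U_k\le r_k\}-r_k$ we set
\[
S(r)=f_{\Sigma(r)}(T(x)),\qquad M(r)=E\,S(r).
\]

Next we construct $\W$ on $[0,a)$ from the $U_k$. Let
\[
J=\lceil(nB)^{1/2}\rceil,\quad h=a/J,\quad b=nh,\quad s_j=(j-1)h,\quad I_j=[s_j,s_j+h)\cap[0,1].
\]
Then $h\to0$, and (A4) gives
\begin{equation}\label{eq:b}
b/\Lambda\to\infty,\qquad hB\le C/b .
\end{equation}
For $j\le J$ let $U_{j,i}$ be the variable $U_k$ that belongs to the $i$th design point in $I_j$. If there is no such point, let it be a new independent uniform variable. Put
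\[
b_j=\lceil b\,g(s_j)\rceil,\qquad X_j=\sum_{i\le b_j}\bigl(\one\{U_{j,i}\le\rho(s_j)\}-\rho(s_j)\bigr).
\]
By the theorem of \citet{Sak}, a sum $X$ of $l$ independent centered variables bounded by one can be coupled with a centered normal variable $\gamma$ of the same variance such that $E\exp(c|X-\gamma|)\le1+l$, where $c>0$ is universal. Generate such a $\gamma_j$ from each $X_j$ by independent randomization. Rescale it to have variance $\int_{I_j}\psi$, call the result $\W(I_j)$, and complete $\W$ inside the $I_j$ with independent Brownian bridges. This produces $\W$ on $[0,a)$ from $(U_{j,i})_{j\le J,\,i\le b_j}$ \emph{by a rule that does not depend on the design}.

\begin{lemma}\label{lem:design}
Along regular designs, $\|\Sigma(r)-I\|\to0$, $M(r)=O(d)$ and $\var\{S(r)-\bar S_n\}=o(d)$. Moreover, $c_n\sum_{k\le D}w_0(u_k)x_k-\int_0^aw_0\dd\W\to0$ in $L^2$ for every continuous $w_0$.
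\end{lemma}

\begin{proof}
Uniformly in $j\le J$, the interval $I_j$ contains $b_j(1+o(1))$ design points, and
\begin{equation}\label{eq:blockvar}
c_n^2\sum_{u_k\in I_j}r_k(1-r_k)\sim c_n^2\var(X_j)\sim\int_{I_j}\psi\dd u .
\end{equation}
Let $\bar v=v(s_j)$ on $I_j$. For unit vectors $y$, (A3) gives $\sum_{j\le J}\sup_{I_j}\langle y,v-\bar v\rangle^2\le CB$. Hence
\begin{equation}\label{eq:osc}
c_n^2\sum_{k\le D}\langle y,(v-\bar v)(u_k)\rangle^2+\int_0^a\langle y,v-\bar v\rangle^2\psi\dd u\le ChB\le C/b .
\end{equation}
From \eqref{eq:blockvar}, \eqref{eq:osc} and the triangle inequality we obtain $\|\Sigma(r)-I\|\to0$ and
\begin{equation}\label{eq:gram}
h\sum_{j\le J}v(s_j)v(s_j)^T\le CI,\qquad c_n^2\sum_{k\le D}v(u_k)v(u_k)^T\le CI .
\end{equation}
We apply Lemma~\ref{lem:stab} with $\omega_j=\int_{I_j}v\dd\W$. We take $\xi_j=c_n\sum_{u_k\in I_j}v(u_k)x_k$ for $j\le J$ and $\xi_j=\omega_j$ for $j>J$. Then
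\begin{equation}\label{eq:dec}
T(x)-W=c_n\sum_{k\le D}(v-\bar v)(u_k)x_k-\int_0^a(v-\bar v)\dd\W+h^{1/2}\sum_{j\le J}v(s_j)e_j,
\end{equation}
where the variables $e_j=h^{-1/2}\{c_n\sum_{u_k\in I_j}x_k-\W(I_j)\}$ are independent and centered. By \eqref{eq:osc} and \eqref{eq:dom}, the first two terms satisfy the bounds required in (i) and (ii).

To bound $e_j$, note that $c_nh^{-1/2}\le Cb^{-1/2}$. The difference $\sum_{u_k\in I_j}x_k-X_j$ is a sum of independent centered bounded terms with total variance $o(b)$, so Bernstein's inequality applies to it. The difference $X_j-\gamma_j$ exceeds $C(\log b+t)$ in absolute value with probability at most $e^{-t}$. Finally, $\W(I_j)=c_n(1+o(1))\gamma_j$ by \eqref{eq:blockvar}. Thus there are $\vartheta_n\to0$ with
\[
P\bigl(|e_j|>\vartheta_nt^{1/2}+Cb^{-1/2}t\bigr)\le Ce^{-t}\qquad(t\ge1,\ j\le J).
\]
In particular $\max_jEe_j^2\to0$. Together with \eqref{eq:gram} this proves (i). The last assertion of the lemma follows from \eqref{eq:dec} with $w_0$ in place of $v$ and the uniform continuity of $w_0$.

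Let $\zeta\sim N(0,1)$. Since $P(\zeta^2>t)\ge ce^{-t}$, the absolute value of the symmetrization of $e_j$ is stochastically smaller than $o(1)(1+|\zeta|)+Cb^{-1/2}\zeta^2$. On $\{\zeta^2\le4\Lambda\}$ we have $b^{-1/2}\zeta^2\le2(\Lambda/b)^{1/2}|\zeta|$. By \eqref{eq:b} there are therefore $\vartheta_n'\to0$ such that $\pm e_j$ is dominated in the convex order by
\[
\vartheta_n'\operatorname{sign}(\zeta)+\vartheta_n'\zeta+Cb^{-1/2}\zeta|\zeta|\one\{\zeta^2>4\Lambda\}.
\]
Use the subadditivity of $R$, then \eqref{eq:dom} and \eqref{eq:gram} for the first two parts, and $R(\cdot)\le|\cdot|$ for the third. As $E(\zeta^4\one\{\zeta^2>4\Lambda\})\le Ce^{-\Lambda}$ and $me^{-\Lambda}\le d$, we get
\[
E\,R\Bigl(\pm h^{1/2}\sum_{j\le J}v(s_j)e_j\Bigr)^2\le C(\vartheta_n')^2d+Cme^{-\Lambda}/b=o(d).
\]
This proves (ii).

For $X=\xi_j$ or $X=\omega_j$, the traces $\ell_j$ in \eqref{eq:dom} satisfy $\ell_j\le ChB\le C/b$ and $\sum_j\ell_j\le Cm$. So the sum in (iii) is at most $Cm\exp(-c\eta^2b)$. This is $o(d)$ by \eqref{eq:b}.
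\end{proof}

The third lemma allows predictable success probabilities. Put $\varepsilon=(nB)^{-1/4}$, so that
\begin{equation}\label{eq:eps}
\varepsilon\sqrt n\to\infty,\qquad \varepsilon\sqrt d\to0 .
\end{equation}
All probabilities to be compared lie in a fixed compact subinterval of $(0,1)$. Choose $\lambda=1-C\varepsilon$ such that $\lambda p\le p'$ and $\lambda(1-p)\le1-p'$ for all $p,p'$ in this interval with $|p-p'|\le\varepsilon$.

\begin{lemma}\label{lem:pred}
Take regular designs and put $\Psi(x)=f_{\Sigma(r)}(T(x))^{1/2}$.\\
(a) Let $Z_1,\dots,Z_D\in\{0,1\}$ be adapted to a filtration independent of $\Gamma$, with conditional success probabilities $\tilde p_k$ satisfying $|\tilde p_k-r_k|\le\varepsilon$. Given the whole filtration and $\Gamma$, draw independent Bernoulli variables $Z_k'$ with success probabilities $r_k+\lambda(Z_k-\tilde p_k)$. Then the $Z_k'$ are unconditionally independent Bernoulli$(r_k)$ variables, and
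\[
E|\Psi(Z-\tilde p)-\Psi(Z'-r)|\le C(\varepsilon\sqrt d+\sqrt\varepsilon)\to0 .
\]
(b) If $p$ is deterministic and $\max_k|p_k-r_k|\le\varepsilon$, then $|M(p)-M(r)|\le C\varepsilon d=o(\sqrt d)$.
\end{lemma}

\begin{proof}
The choice of $\lambda$ ensures that the success probabilities lie in $[0,1]$. Their conditional means given the past are $r_k$, which proves the claim on the law of $Z'$. Put $x=Z-\tilde p$ and $x'=Z'-r$.

The variable $\lambda x_k'$ takes values in $[-\tilde p_k,1-\tilde p_k]$. Its law is therefore dominated in the convex order by the conditional law of $x_k$. Replacing one coordinate at a time, starting with the last, gives $E\Psi(\lambda x')\le E\Psi(x)$. Since $|\Psi(\lambda x')-\lambda\Psi(x')|\le C\varepsilon|\Gamma|$ and $E\Psi(x')=O(\sqrt d)$, it follows that
\begin{equation}\label{eq:mean}
E\{\Psi(x')-\lambda\Psi(x)\}\le C\varepsilon\sqrt d .
\end{equation}
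Now let $z$ attain the maximum in \eqref{eq:f3} at $T(x)$. Then $|z|\le\sqrt2$ and
\[
\Psi(x')-\lambda\Psi(x)\ge(1-\lambda)\langle z,\Gamma\rangle+c_n\sum_{k\le D}\langle z,v(u_k)\rangle(x_k'-\lambda x_k).
\]
Given the filtration and $\Gamma$, the vector $z$ is fixed and the $x_k'-\lambda x_k$ are independent and centered. Their variances are at most $C\varepsilon$, because the success probability of $Z_k'$ is within $C\varepsilon$ of $Z_k$. By \eqref{eq:gram}, the negative part of $\Psi(x')-\lambda\Psi(x)$ has mean at most $C\sqrt\varepsilon$. Together with \eqref{eq:mean} this gives $E|\Psi(x')-\lambda\Psi(x)|\le C(\varepsilon\sqrt d+\sqrt\varepsilon)$, and (a) follows.

If the probabilities are deterministic, the convex order comparison holds in both directions and applies to $\Psi^2$ as well. Moreover $\|\Sigma(p)-\Sigma(r)\|\le C\varepsilon$. Hence $|M(p)^{1/2}-M(r)^{1/2}|\le C\varepsilon\sqrt d$, which proves (b).
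\end{proof}

\subsection{Proof of Theorem \ref{th:exp}}

For later use we prove slightly more. Let $P_0$ be the null law, and let $P$ be any sequence of laws that is contiguous to $P_0$ and satisfies \eqref{eq:mart}. Fix a continuous $w_0$. We construct $\W$ under $P$ such that the expansion holds together with
\begin{equation}\label{eq:score}
T_n(w_0)=\int w_0\dd\W+o_P(1).
\end{equation}
By contiguity, all $o_P$ and $O_P$ statements about the data may be checked under $P_0$.

Let $\tau$ be the minimum of $t_0$ and the first time at which $\widehat F\ge a$. We call the data up to $\tau$ \emph{early}, and we let $D$ be the number of early events. With probability tending to one, these are exactly the events with $u_k<a$. Put
\[
\rho_n=\frac{n_1(1-G_1)}{n_1(1-G_1)+n_2(1-G_2)},\qquad r_k=\rho_n(t_k).
\]
Uniformly on $[0,t_0]$, the differences $\widehat F-F_0$ and $Y_1/Y-\rho_n$ are $O_P(n^{-1/2})$, and $Y/n\to(1-F_0)g(F_0)$ in probability. The jump of $\widehat F$ at $t_k$ is $(1-u_k)/Y(t_k)$. Hence, with $u_{D+1}=\widehat F(t_D)$, both $(u_k,r_k)$ and $(u_k,p_k)$ satisfy \eqref{eq:reg} in probability. By \eqref{eq:eps},
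\begin{equation}\label{eq:good}
P\Bigl(\max_{k\le D}|p_k-r_k|\le\varepsilon\Bigr)\to1 .
\end{equation}

\emph{Step 1: the late events.} We first work under $P_0$. The variable $Y_1-\rho_nY$ is centered with variance at most $EY$. The martingale representation of the Kaplan--Meier estimator \citep{Gill} and the bound $E(\one\{Y>0\}/Y)\le2/EY$ give
\[
E\bigl[\one\{Y(t)>0\}\{\widehat F(t-)-F_0(t)\}^2\bigr]\le\{1-F_0(t)\}^2\int_0^t\frac{2\dd A_0}{(1-F_0)^2EY}\le\frac1{EY(t)} .
\]
Thus $E\{Y(t)|\widehat F(t-)-F_0(t)|\}\le\min\{EY(t),(EY(t)+1)^{1/2}\}\le\{2EY(t)\}^{1/2}$. Events have compensator $\int Y\dd A_0$, and $EY\le n(1-F_0)$. Summing over all events, we obtain
\begin{equation}\label{eq:sum}
E\sum_k\bigl\{|p_k-r_k|+|u_k-F_0(t_k)|\bigr\}\le C\int_0^\infty(EY)^{1/2}\dd A_0\le C\sqrt n .
\end{equation}
Also, $\one\{k>D\}\neq\one\{F_0(t_k)\ge a\}$ for only $O_P(\sqrt n)$ events. For each polynomial $H$ we conclude that
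\[
c_n^2\sum_{k>D}H(u_k)p_k(1-p_k)=c_n^2\sum_{k:\,F_0(t_k)\ge a}H(F_0(t_k))r_k(1-r_k)+O_P(n^{-1/2}).
\]
The last sum consists of independent bounded contributions of the $n$ subjects. So the right-hand side is within $O_P(n^{-1/2})$ of a deterministic number, which tends to $\int_a^1H\psi\dd u$. By uniform approximation, convergence in probability to this limit holds for all continuous $H$.

Let $\widehat\Sigma=c_n^2\sum_kp_k(1-p_k)v(u_k)v(u_k)^T$, so that $S_n=f_{\widehat\Sigma}(T_n(v))$. Since $v$ is a bounded linear image of $(1,\dots,u^\nu)$ on $[a,1]$, we can now choose $\Sigma''$ such that
\begin{equation}\label{eq:Sig}
\|\widehat\Sigma-\Sigma(p)\|=O_P(n^{-1/2}).
\end{equation}
Under $P$, consider $c_n\sum_{k>D}w(u_k)(Z_k-p_k)$ for $w=1,u,\dots,u^\nu,w_0$. By \eqref{eq:mart} this is a martingale of fixed dimension. Its increments are $O(n^{-1/2})$ and its predictable covariations converge. By the martingale central limit theorem, its conditional law given the early data converges weakly, in probability, to the law of the corresponding integrals $\int_a^1w\dd\W$. Hence we can realize $\W$ on $[a,1]$, independently of the early data, so that the differences tend to zero in probability. This gives the late part of \eqref{eq:score} and
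\begin{equation}\label{eq:late}
|T_n(v)-T(Z-p)|=o_P(1).
\end{equation}
The following constructions involve only the early data, $\Gamma$ and auxiliary variables. We may therefore treat $\W$ on $[a,1]$ as one more independent auxiliary variable.

\emph{Step 2: a change of measure.} Consider the data up to $t_0$, and let $\mathcal G$ be generated by these data without their group labels. Then $D$, $u_k$ and $r_k$ $(k\le D)$ are $\mathcal G$-measurable. Let $P^\circ$ be the null model in which each subject is assigned to group 1 independently with probability $n_1/n$. Conditioning $P^\circ$ on the event that group 1 has size $n_1$ gives $P_0$.

This event has probability at least $cn^{-1/2}$. Given the data up to $t_0$, its probability is at most $CY(t_0)^{-1/2}$, because the labels of the remaining subjects are independent Bernoulli$(\rho_n(t_0))$ variables. So, for the data up to $t_0$, we have $\mathrm dP_0/\mathrm dP^\circ\le C$ on the set $\{Y(t_0)\ge cn\}$. For small $c$ the complement of this set has exponentially small probability under both laws. Thus $P_0$ is contiguous to $P^\circ$.

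Under $P^\circ$ define $p_k$ as $n_1$ minus the number of group 1 exits before $t_k$, divided by $Y(t_k)$. This agrees with the previous definition under $P_0$. Let $\tilde p_k$ be the point of $[r_k-\varepsilon,r_k+\varepsilon]$ nearest to $p_k$. Under $P^\circ$ and given $\mathcal G$, all labels are independent and $Z_k\sim\text{Bernoulli}(r_k)$. Define $Q$ by
\[
\frac{\mathrm dQ}{\mathrm dP^\circ}=\prod_{k\le D}\Bigl(\frac{\tilde p_k}{r_k}\Bigr)^{Z_k}\Bigl(\frac{1-\tilde p_k}{1-r_k}\Bigr)^{1-Z_k}.
\]
Under $Q$, given $\mathcal G$ and all earlier labels, $Z_k$ has success probability $\tilde p_k$. The Dvoretzky--Kiefer--Wolfowitz inequality, applied to the numerator and denominator of $p_k$, gives $E^\circ\max_{k\le D}(\tilde p_k-r_k)^2\le C/n$. Hence the Kullback--Leibler divergence satisfies
\[
\mathrm{KL}(P^\circ\|Q)\le CE^\circ\sum_{k\le D}(\tilde p_k-r_k)^2\le C .
\]
For every event $\mathcal A$ we have $P^\circ(\mathcal A)\log\{1/Q(\mathcal A)\}\le\mathrm{KL}(P^\circ\|Q)+\log2$. So $P^\circ$, and therefore $P$, is contiguous to $Q$. This remains true when independent auxiliary variables are added.

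\emph{Step 3: the expansion.} For $k\le D$ draw $Z_k'$ as in Lemma~\ref{lem:pred}. Then draw $U_k$ uniformly from $[0,r_k]$ if $Z_k'=1$ and from $(r_k,1]$ otherwise. Construct $\W$ on $[0,a)$ from the $U_k$ by the rule preceding Lemma~\ref{lem:design}.

Under $Q$ and given $\mathcal G$, the design $(u_k,r_k)$ is fixed and the $U_k$ are independent and uniform. Apply Lemmas~\ref{lem:design} and \ref{lem:pred}(a) on the $\mathcal G$-measurable event that the maximum in \eqref{eq:reg} is below a null sequence, chosen so that this event has $P$-probability tending to one. We obtain
\[
\Psi(Z-\tilde p)-S(r)^{1/2}\to0,\qquad \frac{S(r)-M(r)-(\bar S_n-d)}{\sqrt d}\to0
\]
in $Q$-probability on that event, and hence in $P$-probability. In particular $S(r)=O_P(d)$.

By \eqref{eq:good}, \eqref{eq:gram} and \eqref{eq:Sig} we have $\|\widehat\Sigma-\Sigma(r)\|=O_P(\varepsilon)$. With \eqref{eq:late} and \eqref{eq:eps} this gives
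\[
S_n^{1/2}=\{1+O_P(\varepsilon)\}\{\Psi(Z-\tilde p)+o_P(1)\}=S(r)^{1/2}+o_P(1).
\]
Therefore $S_n-M(r)=\bar S_n-d+o_P(\sqrt d)$. The early part of \eqref{eq:score} follows in the same way from the last assertion of Lemma~\ref{lem:design}, because under $Q$ the martingale $c_n\sum_{k\le D}w_0(u_k)\{(Z_k-\tilde p_k)-(Z_k'-r_k)\}$ has variance $O(\varepsilon)$.

It remains to replace $M(r)$ by $M_n$. Write $E^*$ for expectation given the data. By Lindeberg's theorem in dimension $\nu+1$ and the convergence of second moments from Step 1, the late part of $T_n^*(v)$ can be coupled with a copy of $\Gamma$ at conditional $L^2$-distance $o_P(1)$. By \eqref{eq:Sig} and $d=o(n)$, the same then holds for $(S_n^*)^{1/2}$ and a copy of $S(p)^{1/2}$, where the observed $(u_k,p_k)$ is regarded as a fixed design. Since $M(p)=O_P(d)$,
\begin{equation}\label{eq:bootcouple}
E^*|S_n^*-S(p)|=o_P(\sqrt d).
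\end{equation}
Thus $M_n=M(p)+o_P(\sqrt d)=M(r)+o_P(\sqrt d)$ by Lemma~\ref{lem:pred}(b).

\emph{Step 4: the law of $\W$ under $P$.} For those $k$ with $\tilde p_k\neq p_k$, draw $Z_k'$ with success probability $r_k$ instead. By \eqref{eq:good}, this changes the construction only with vanishing $P$-probability. Enlarge $\F_k$ by the auxiliary variables of the earlier events. By \eqref{eq:mart}, $U_k$ is now exactly uniform given $\F_k$.

Whether event $k$ is early, and which position $(j,i)$ it occupies, are $\F_k$-measurable. Distinct events occupy distinct positions, and the remaining positions hold independent uniform variables. For bounded functions $\chi_{j,i}$ with $\int_0^1\chi_{j,i}\dd u=1$, successive conditioning therefore gives
\[
E\prod_{j\le J}\prod_{i\le b_j}\chi_{j,i}(U_{j,i})=1 .
\]
So these $U_{j,i}$ are independent and uniform under $P$. They are also independent of $\W$ on $[a,1]$. As the rule that produces $\W$ from them does not involve the design, $\W$ is white noise with intensity $\psi$ under $P$. \qed

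\subsection{Proof of Theorem \ref{th:boot}}

The first assertion follows from \eqref{eq:bootcouple} and Lemma~\ref{lem:design}, applied to the design $(u_k,p_k)$.

Let $H_n$ be the distribution function of $\bar X_n=(\bar S_n-d)/\sqrt d$. The densities of the $\chi_j$ distributions, $j\ge1$, are uniformly bounded. Hence the chi-bar-square law has density at most $Cs^{-1/2}$ at $s>0$. For $\alpha'<1/2$, the $(1-\alpha')$-quantile of $R(W)$ is at least $z_{1-\alpha'}>0$, because $K$ contains a ray. It is also at least $(d-1)_+^{1/2}-1$, because $\var R(W)\le1$ by the Gaussian Poincar\'e inequality. So, for $\alpha'$ near $\alpha$, the $(1-\alpha')$-quantile of $\bar S_n$ is at least $cd$. It follows that $H_n$ is Lipschitz on a neighborhood of $H_n^{-1}(1-\alpha')$, with radius and constant independent of $n$ and $\alpha'$.

Fix a small $\eta>0$. By the first assertion, with probability tending to one,
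\[
H_n^{-1}(1-\alpha-\eta)-\eta\le(q_n^*-M_n)/\sqrt d\le H_n^{-1}(1-\alpha+\eta)+\eta .
\]
By Theorem~\ref{th:exp}, apart from an event of vanishing probability, $\phi^*_{n,\alpha}$ can differ from $\one\{\bar S_n>\bar q_n\}$ only if $\bar X_n$ is within $\eta$ of this interval. The probability of this is at most $C\eta$. Hence
\begin{equation}\label{eq:equiv}
E\bigl|\phi^*_{n,\alpha}-\one\{\bar S_n>\bar q_n\}\bigr|\to0,
\end{equation}
and $P(\bar S_n>\bar q_n)=\alpha$. The argument applies to every $P$ admitted in the proof of Theorem~\ref{th:exp}. \qed

\subsection{Proof of Theorem \ref{th:alt}}

(a) The statistic $S_n^*$ is at most the squared length of the projection of the standardized $Z_k^*$ onto a subspace of dimension at most $m$. Thus $M_n\le m$, and $q_n^*\le m/\alpha$ by Markov's inequality. On the other hand, $S_n\ge\{T_n(w_n)_+/\widehat\sigma_n(w_n)\}^2$.

(b) Let $P_1$ be the law under \eqref{eq:local}. It is contiguous to $P_0$ by the usual local asymptotic normality; compare the proof of Theorem 4 in \citet{DP}. Since $c_{1,n}-c_{2,n}=c_n$,
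\[
p_k':=P_1(Z_k=1\mid\F_k)=p_k+c_nw_0(F_0(t_k))p_k(1-p_k)\{1+O(n^{-1/2})\}.
\]
Let $L$ be the product of $(p_k'/p_k)^{Z_k}\{(1-p_k')/(1-p_k)\}^{1-Z_k}$ over all events with $0<p_k<1$. Under $P_1$, the variable $1/L$ has mean one and second moment at most $(1+C/n)^n$. So $\mathrm dP=L^{-1}\mathrm dP_1$ defines a law that is contiguous to $P_0$ and satisfies \eqref{eq:mart}.

Under $P$, a second-order expansion of the logarithm, together with \eqref{eq:sum} and \eqref{eq:score}, gives
\[
\log L=T_n(w_0)-\tfrac12\sigma^2(w_0)+o_P(1)=\log\bar L+o_P(1),\qquad \bar L=\exp\Bigl\{\int w_0\dd\W-\tfrac12\sigma^2(w_0)\Bigr\}.
\]
Both $L$ and $\bar L$ have mean one, and the law of $\bar L$ does not depend on $n$. Hence $E|L-\bar L|\to0$. By \eqref{eq:equiv}, the power is $E(\phi^*_{n,\alpha}L)=E(\one\{\bar S_n>\bar q_n\}\bar L)+o(1)$. The Cameron--Martin formula completes the proof. \qed

\subsection{Proof of Theorem \ref{th:rad}}

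Here (A3) and (A4) hold, so the first limit is Theorem~\ref{th:boot}. Moreover $\bar S_n=\sum_{i\le m}(\zeta_i)_+^2$ with independent standard normal $\zeta_i$. It is asymptotically normal with mean $m/2$ and variance $5m/4$.

Let $\mathcal I_i$ be the $i$th interval, and let $\sum^{(i)}$ denote summation over the events with $u_k\in\mathcal I_i$. By \eqref{eq:reg} and $n/m\to\infty$, uniformly in $i$,
\[
V_i:=\sum\nolimits^{(i)}p_k(1-p_k)=V_i^0\{1+o_P(1)\},\qquad V_i^0=n\kappa(1-\kappa)\int_{\mathcal I_i}\psi\dd u .
\]
We have $S_n^*=\sum_i(N_i)_+^2$ with $N_i=V_i^{-1/2}\sum^{(i)}(Z_k^*-p_k)$. The third conditional moment of $N_i$ is
\[
\beta_i=\{1-2\rho(ia/m)+o_P(1)\}(V_i^0)^{-1/2}.
\]
Expanding the logarithm of its conditional characteristic function $\varphi_i$ gives
\[
\operatorname{Im}\varphi_i(t)=-\beta_it^3e^{-t^2/2}/6+O\bigl\{V_i^{-1}(t^4+t^6)e^{-t^2/4}\bigr\}\qquad(0\le t\le cV_i^{1/2}).
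\]
For larger $t$ we use $|\varphi_i|\le1$. From $2x_+^2=x^2+x|x|$ and $x|x|=\frac4\pi\int_0^\infty(tx-\sin tx)t^{-3}\dd t$ we obtain
\[
E^*(N_i)_+^2=\frac12-\frac2\pi\int_0^\infty\frac{\operatorname{Im}\varphi_i(t)}{t^3}\dd t=\frac12+\frac{\beta_i}{3\sqrt{2\pi}}+O(V_i^{-1}).
\]
Summation over $i$ yields
\begin{equation}\label{eq:shift}
\frac{M_n-m/2}{(5m/4)^{1/2}}=\frac m{\sqrt n}\{\beta+o_P(1)\}.
\end{equation}
With Theorem~\ref{th:exp} this gives the limit of $P(S_n>\bar q_n)$.

The Rademacher statistic is $\sum_i(N_i^G)_+^2$, where the $N_i^G$ are conditionally independent and symmetric. Their variances are
\[
V_i^{-1}\sum\nolimits^{(i)}(Z_k-p_k)^2=1+L_i/V_i,\qquad L_i=\sum\nolimits^{(i)}(1-2p_k)(Z_k-p_k).
\]
By \eqref{eq:mart}, the $L_i$ are centered and uncorrelated, with $\sum_iEL_i^2\le n$. Thus
\[
\sum_iL_i/V_i^0=O_P(m/\sqrt n),\qquad \sum_i|L_i|=O_P(\sqrt{mn}),\qquad \sum_i(L_i/V_i)^2=o_P(m).
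\]
By symmetry, the conditional mean of the statistic is $m/2+\frac12\sum_iL_i/V_i=m/2+o_P(m^{3/2}/\sqrt n)$. Its conditional variance is $\sum_i\{\frac54(1+L_i/V_i)^2+O(m/n)\}=\{5/4+o_P(1)\}m$. With probability tending to one, the eighth conditional moments of the $N_i^G$ are uniformly bounded. By Lyapunov's theorem, the critical value equals
\[
m/2+(5m/4)^{1/2}\{z_{1-\alpha}+o_P(1+m/\sqrt n)\}.
\]
The claim now follows from Theorem~\ref{th:exp} and \eqref{eq:shift}. \qed

\subsection{Proof of Theorem \ref{th:steppower}}

(a) On $[0,t]$ let $y_j$ and $F$ be the uniform limits of $Y_j/n$ and $\widehat F$. The signed measure $y_1y_2(y_1+y_2)^{-1}\dd(A_1-A_2)$ is absolutely continuous with respect to $\mathrm dF$. Its positive part is non-zero, because $A_1(t)>A_2(t)$. Since $F$ is continuous, there is a continuous $w\ge0$, vanishing on $[F(t),1]$, such that $w(F)$ has a positive integral against this measure. By the Glivenko--Cantelli theorem, $n^{-1/2}T_n(w)$ converges in probability to a positive multiple of that integral.

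Choose $w_n\in\K_n$ converging uniformly to $w$. Then $n^{-1/2}|T_n(w_n-w)|\le C\sup|w_n-w|\to0$ and $\widehat\sigma_n(w_n)\le C$. As $m=o(n)$, Theorem~\ref{th:alt}(a) applies.

(b) We have $\bar S_n(w_0)=\sum_i(\zeta_i+\mu_i)_+^2$ with $\mu_i=\int_{\mathcal I_i}w_0\psi\dd u/(\int_{\mathcal I_i}\psi\dd u)^{1/2}$. Here $\sum_i\mu_i^2=O(1)$ and $m^{-1/2}\sum_i\mu_i\to a^{-1/2}\int_0^aw_0\psi^{1/2}\dd u$. The mean of $\bar S_n(w_0)$ is $m/2+(2/\pi)^{1/2}\sum_i\mu_i+O(1)$, and its variance is $\{5/4+o(1)\}m$. Lyapunov's theorem and Theorem~\ref{th:alt}(b) give the result. \qed

\end{document}
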